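# The Limits of Steering by Affine Iterative Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative inversion (Leibovich et al., 2023) learns to invert a black-box map by fitting a model to the outcomes of its own guesses. Its convergence theorem in dimension $d$ assumes that every fitted slope is accurate. We determine what remains without that assumption. We consider affine least-squares models started at the identity, maps whose Jacobian is within $\epsilon$ of the identity, and desired outputs with nonsingular covariance.

Without noise or replay, we find the largest $\epsilon$ for which the method overcomes every distribution shift, within a factor of 40, for every distribution of desired outputs. This *tolerance* can be arbitrarily small in the plane. It is at most $3\sqrt{(\log M)/d}$ for every set of $M$ desired outputs. Sufficient Gaussian exploration noise restores a constant tolerance when regressions use exact expectations and there is no replay. Replay without noise can have the opposite effect: for $d\ge2$, every finite buffer of three or more batches has tolerance zero, for every compactly supported distribution with at least $d+2$ support points.

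## 1. Introduction

A deterministic system defines a map $F$ from actions to outcomes, and controlling it amounts to inverting $F$ at the outcomes we want. Often we have examples of those outcomes but none of the actions behind them. Leibovich et al. (2023) proposed *iterative inversion* for this situation. The learner applies its current inverse model to the desired outputs, executes the resulting inputs, and refits the model to what it observes. The desired outputs never enter the loss, yet they can *steer* the data toward themselves from far away.

The main guarantee for this method, Theorem 2 of that paper, concerns affine models and has two kinds of hypotheses. The map must be close to linear. In addition, by their Assumption 4, each fitted slope must be close to the true inverse Jacobian. The second hypothesis concerns data that the algorithm itself generates. It is dispensed with only in one dimension, where a ratio of 2 between the extreme slopes of $F$ is shown to be the limit for two desired outputs.

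We ask how far the guarantee extends in higher dimension when the fitted slopes are not assumed to be accurate. For the basic algorithm, the answer is set by a concentration constant $\Lambda$ of the desired outputs. Steering succeeds for all maps with nonlinearity at most $1/(10\Lambda)$. Above $4/\Lambda$, there is a smooth shear on which the model loses a dimension and a fixed fraction of the initial error is never removed. Tolerating a fixed nonlinearity takes exponentially many desired outputs in $d$, however they are chosen.

We then examine two devices used in the control version of the method, again with affine models. Exploration noise repairs the basic algorithm, and we identify a sufficient scale for it. A replay buffer, used without noise, can break it. With three or more stored batches, we construct maps arbitrarily close to a translation on which the algorithm fails forever, although it succeeds on the same maps when old data are discarded.

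## 2. The Tolerance of Iterative Inversion

Let $Y\sim\mu$ be a desired output in $\mathbb R^d$. The uniform distribution on $y_1,\dots,y_M$ gives the setting of Leibovich et al. We write $|\cdot|$ for the Euclidean norm. We write $\|\cdot\|$ for the operator norm of a matrix or the $L^2$ norm of a random variable.

**Assumption 1.** $Y$ has a finite, nonsingular covariance $\Sigma$.

This assumption holds throughout. We place the origin so that $\mathbb EY=0$, and set $\lambda=\lambda_{\min}(\Sigma)$ and $R^2=\operatorname{tr}\Sigma$.

For $0\le\epsilon<1$, let $\mathcal N_\epsilon$ be the set of smooth maps $F:\mathbb R^d\to\mathbb R^d$ whose Jacobian satisfies $\|F'(x)-I\|\le\epsilon$ everywhere. These maps are diffeomorphisms. The value $F(0)$ is unrestricted, so the distribution shift can be arbitrarily large.

> **Algorithm 1.** Affine iterative inversion with buffer length $K$ and noise scale $\sigma$
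>
> Start from $G_0(y)=y$. For $n=0,1,2,\dots$:
>
> 1. Form the inputs $X_n=G_n(Y)+\sigma\xi$, with $\xi\sim N(0,I)$ independent of $Y$.
> 2. Observe the outputs $U_n=F(X_n)$.
> 3. Let $G_{n+1}$ minimize $\sum_{j\in\mathcal B_n}\mathbb E|G(U_j)-X_j|^2$ over affine $G$, where $\mathcal B_n=\{j\ge0: n-K<j\le n\}$.

The *basic algorithm* has $K=1$ and $\sigma=0$. All expectations are exact. We write $G_n(y)=A_ny+b_n$. Following Leibovich et al., we measure progress by the error of the mean output, $r_n=\mathbb EU_n$.

**Definition 1 (Tolerance).** The algorithm *steers* $F$ if every regression has a unique solution and $\limsup_n|r_n|\le R$. The *tolerance* $\epsilon_K(\mu)$ is the supremum of the $\epsilon\in[0,1)$ for which the algorithm with buffer length $K$ and $\sigma=0$ steers every $F\in\mathcal N_\epsilon$.

The choice of radius $R$ matters little, since our counterexamples have arbitrarily large error at every iteration. Each of our positive results gives unique regressions and the bound

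$$|r_n|\le 2^{1-n/K}|r_0|+8\epsilon R\qquad\text{for all }n.\tag{1}$$

If the fitted slopes were exact, the theorem of Leibovich et al. would apply to every $\epsilon<1/3$, whatever $\mu$ and $d$. The following example shows how the slopes go wrong.

**Example 1.** Let $\mu=N(0,\operatorname{diag}(\lambda,1))$ with $\lambda\le1$, let $F(t,z)=(t+\epsilon\cos z+D,\,z)$, and take $K=1$. The cosine of a centered Gaussian is uncorrelated with that Gaussian, so the regression treats it as measurement error. By induction, $A_n=\operatorname{diag}(a_n,1)$ and

$$a_{n+1}=\frac{a_n^2\lambda+\sigma^2}{a_n^2\lambda+\sigma^2+\epsilon^2v},\qquad r_{n+1}=(1-a_{n+1})r_n,\tag{2}$$

where $v=\frac12(1-e^{-1-\sigma^2})^2>\frac16$ is the variance of the cosine.

The apparent measurement error shrinks the slope. A smaller slope narrows the next batch, which shrinks the slope further. If $\sigma=0$ and $\lambda\le\epsilon^2/2$, then $a_{n+1}/a_n\le\sqrt\lambda/(2\epsilon\sqrt v)<1$. The slopes are then summable, and a fixed fraction of $r_0$ remains forever.

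To treat a general distribution, split any Lipschitz $f:\mathbb R^d\to\mathbb R$ into its least-squares affine fit and a residual:

$$f(Y)=\mathbb Ef(Y)+\langle\beta_f,Y\rangle+f^\perp .$$

**Definition 2 (Regression sensitivity).**

$$\Lambda(\mu)=\sup_{f\ 1\text{-Lipschitz}}N(f),\qquad N(f)^2=|\beta_f|^2+\frac{\|f^\perp\|^2}{\lambda}.$$

Let $s^2$ be the supremum of $\operatorname{Var}f(Y)$ over 1-Lipschitz $f$. This is the spread constant of Alon, Boppana and Spencer (1998). We have $1\le\Lambda\le s/\sqrt\lambda\le R/\sqrt\lambda$, and $\Lambda=s$ when $\Sigma=I$.

**Theorem 1.** *For every $\mu$,*

$$\frac1{10\,\Lambda(\mu)}\le\epsilon_1(\mu)\le\frac4{\Lambda(\mu)} .$$

*More precisely, the basic algorithm behaves as follows.*

*(a) If $\epsilon\le1/(10\Lambda)$, then (1) holds for every $F\in\mathcal N_\epsilon$.*

*(b) If $4/\Lambda<\epsilon<1$, there are $F\in\mathcal N_\epsilon$, a unit vector $e$ and $c>0$ with the following property. For every $D>0$, the run on $F+De$ has $r_0=De$, $\det A_n\to0$, and $|r_n|\ge cD$ for all $n$. The last two conclusions persist for all affine $G_0$ close enough to the identity.*

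Thus a counterexample of the optimal order exists for every distribution of desired outputs. In one dimension $\Lambda=1$, which explains why the one-dimensional analysis meets no such obstacle.

Some high-dimensional distributions are also benign. The Poincaré constant $C_P$ of $\mu$ is the least constant with $\operatorname{Var}f(Y)\le C_P\,\mathbb E|\nabla f(Y)|^2$ for all smooth $f$, so $s^2\le C_P$. The standard Gaussian therefore has $\Lambda=1$. By the Kannan–Lovász–Simonovits (KLS) inequality, $C_P$ is bounded by a universal constant for all log-concave $\mu$ with $\Sigma=I$ (Bizeul, Klartag and Lehec, 2026, Theorem 1.1). All these distributions have tolerance bounded below independently of $d$. Conversely, $C_P=O(s^2)$ for log-concave measures (Milman, 2009), so by Theorem 1(b) this statement about tolerance is equivalent to the KLS inequality.

In practice the desired outputs form a finite steering set. No set of subexponential size is benign in this sense.

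**Theorem 2.** *If $\mu$ is supported on $M$ points, then*

$$\epsilon_1(\mu)\le\tau:=3\sqrt{\frac{\log M}{d}} .$$

*More precisely, for $\tau<\epsilon<1$ and every $D>0$, there is $F\in\mathcal N_\epsilon$ on which the basic algorithm has $|r_0|=D$ and $|r_n|\downarrow(1-\tau/\epsilon)D$. Every regression in this run has zero training error.*

Tolerance $\epsilon$ therefore requires $M\ge e^{\epsilon^2d/9}$. For fixed $\epsilon$ and polynomial $M$, the algorithm may remove only a vanishing fraction of the distribution shift. Appendix A.6 gives steering sets that attain the bound within a factor $O(\sqrt{\log 2d})$.

Since the training error is zero, Theorem 2 also applies to richer models, provided the learner returns the affine interpolant whenever one exists. Kernel ridge regression with an unpenalized affine part is an example.

## 3. Exploration Noise and Replay

For learning control, Leibovich et al. add noise to the actions and train on a buffer of recent batches. They find the noise indispensable and suggest that it improves the conditioning of the regression. For affine models, this can be proved.

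**Theorem 3.** *Let $K=1$, $0<\epsilon\le1/10$ and $\sigma\ge5\epsilon s$. Then (1) holds for every $F\in\mathcal N_\epsilon$.*

In general, a constant rate of convergence requires noise of this order. Example 1 has $s=1$, and (2) gives $a_n\le6(\lambda+\sigma^2)/\epsilon^2$ for $n\ge1$. Halving a nonzero error then takes at least $\epsilon^2/(12(\lambda+\sigma^2))$ iterations, and $\lambda$ may be arbitrarily small.

One might expect replay to help as well, since it keeps early batches that have not yet collapsed. However, under a large distribution shift the stored batches lie far apart. Their relative positions then dominate the regression.

**Theorem 4.** *Let $\sigma=0$.*

*(a) If $K=2$ and $\epsilon\le\sqrt\lambda/(30R)$, then (1) holds for every $F\in\mathcal N_\epsilon$. In particular, $\epsilon_2(\mu)>0$.*

*(b) Let $3\le K<\infty$ and $d\ge2$, and let the support of $\mu$ be compact with at least $d+2$ points. Then $\epsilon_K(\mu)=0$. More precisely, for all $\epsilon\in(0,1)$ and $H>0$, there is $F\in\mathcal N_\epsilon$ with $|r_n|\ge H$ for all $n$. This persists for all affine $G_0$ close enough to the identity.*

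In the construction, the first $K$ batches lie along a line and the next is displaced sideways by $F$. The regression sees a large sideways change in the output with no matching change in the input, and it sets the corresponding slope almost to zero. The displaced batch stays in the buffer long enough for every stored batch to be replaced by a flattened one. From then on, an arbitrarily weak nonlinearity keeps the batches flat, as in Example 1.

## 4. Related Work

The closest work is Leibovich et al. (2023). Their negative example is a one-dimensional cycle caused by overshooting, and it needs a slope ratio above 2. Our examples work by loss of rank, and their slope ratio can be arbitrarily close to 1.

Learning an inverse from one's own attempts is also studied in motor control. Sanger (2004) showed that it can fail after large initial errors. Rolf, Steil and Gienger (2010) developed a noisy version called goal babbling, and Rolf and Steil (2014) proved its convergence for redundant linear systems. The general observation that such learners can get stuck and that noise helps belongs to this literature. Our contribution is to locate the failure threshold for every distribution of desired outputs, starting from an almost correct slope.

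Iterative inversion is a relative of multivariate secant methods. Their classical analyses assume well-placed points (Ortega and Rheinboldt, 1970) or bounded coefficients (Toth and Kelley, 2015). Quartz, Liu and De Sterck (2026) show that Anderson acceleration with two stored iterates converges globally for sufficiently strong contractions. They also show that with three or more it can diverge for arbitrarily small Lipschitz constants. The break between two and three in Theorem 4 parallels theirs. Our setting stores full-dimensional batches whose shapes are chosen by the learned model. Our iterates stay bounded, and the failure is a stable collapse of those shapes.

The proofs use several classical ideas. The shrinkage of regression slopes under measurement error goes back to Spearman (1904), and the removal of regressors by projection to Frisch and Waugh (1933). The random direction in Theorem 2 is chosen as in Johnson and Lindenstrauss (1984).

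## 5. Discussion

For the basic affine algorithm, the assumption of accurate slopes can be replaced by the condition $\epsilon\Lambda(\mu)\le1/10$, which involves only the problem data. For no $\mu$ can this condition be relaxed by more than a constant factor. The limitation belongs to the learning rule: every $F\in\mathcal N_\epsilon$ is inverted by the iteration $x\leftarrow x+y-F(x)$, which never refits the initial slope.

We have not treated noise and replay together, unbounded buffers, or the reuse of past outputs as targets. Apart from the remark after Theorem 2, our results do not cover nonlinear policies. It remains open whether a fixed amount of noise can make a buffer of three batches safe under every distribution shift.

## A. Proofs

Write $F(x)=x+h(x)$, so that $h$ is $\epsilon$-Lipschitz. At iteration $n$, let $J$ be uniform on $\mathcal B_n$ and independent of $(Y,\xi)$, and put $(X,U)=(X_J,U_J)$. When $\operatorname{Cov}U$ is nonsingular, the regression has the unique solution

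$$A_{n+1}=\operatorname{Cov}(X,U)(\operatorname{Cov}U)^{-1},\qquad b_{n+1}=\mathbb EX-A_{n+1}\mathbb EU.\tag{3}$$

A least-squares fit has no more variance than its response. Hence, for every square-integrable random vector $V$,

$$\|\operatorname{Cov}(V,U)(\operatorname{Cov}U)^{-1}\|^2\le\|\operatorname{Cov}V\|/\lambda_{\min}(\operatorname{Cov}U).\tag{4}$$

### A.1 Criteria for Steering and for Collapse

**Lemma 5.** *Suppose that $\epsilon\le1/10$, and that every regression is unique and has $\|A_n-I\|\le1/3$. Then (1) holds, for any $K$ and $\sigma$.*

*Proof.* By the contraction principle, there is $x^*$ with $x^*+\mathbb Eh(x^*+\sigma\xi)=0$. Put $\delta_j=|b_j-x^*|$. Since $r_j=b_j+\mathbb Eh(A_jY+b_j+\sigma\xi)$,

$$|r_j-(b_j-x^*)|\le\epsilon\left(\delta_j+\tfrac43R\right).\tag{5}$$

By (3), $b_{n+1}$ is the average of $b_j-A_{n+1}r_j$ over $\mathcal B_n$. Therefore

$$\delta_{n+1}\le\left(\tfrac13+\tfrac43\epsilon\right)\max_{j\in\mathcal B_n}\delta_j+\tfrac{16}9\epsilon R\le\tfrac12\max_{j\in\mathcal B_n}\delta_j+2\epsilon R.$$

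Induction gives $\delta_n\le2^{-n/K}\delta_0+4\epsilon R$. By (5), $\delta_0\le\frac{10}9(|r_0|+\frac43\epsilon R)$ and $|r_n|\le\frac{11}{10}\delta_n+\frac43\epsilon R$. These three bounds imply (1). ∎

For a unit vector $e$, put $T=\langle e,Y\rangle$. For a function $f$, let $\tilde f$ be the residual of $f(Y)$ after $L^2$ projection onto the constants and the variables $\langle v,Y\rangle$ with $v\perp e$. Define $\tilde T$ in the same way. Assumption 1 gives $\tilde T\ne0$.

**Lemma 6.** *Let $\phi$ be smooth, $\epsilon$-Lipschitz and constant along lines parallel to $e$. Suppose that $\mathbb E\phi(Y)=0$, $\mathbb E[\tilde\phi\tilde T]\ge0$ and $\rho:=\|\tilde\phi\|/\|\tilde T\|>1$. For $D>0$, run the basic algorithm on*

$$F(x)=x+(\phi(x)+D)e,$$

*and put $a_n=\det A_n$. Then $r_0=De$ and*

$$a_{n+1}=\frac{a_n\,\mathbb E[\tilde T(a_n\tilde T+\tilde\phi)]}{\|a_n\tilde T+\tilde\phi\|^2},\qquad r_{n+1}=(1-a_{n+1})r_n.\tag{6}$$

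*Moreover, $a_n\to0$ and $|r_n|\ge\frac D2\prod_{i\ge1}(1-\rho^{-i})>0$ for all $n$. These last two conclusions hold for all affine $G_0$ near the identity.*

*Proof.* The map $F$ preserves the coordinates orthogonal to $e$, so a unique regression reproduces them exactly. Suppose inductively that $G_n$ preserves them. Then $A_ne=a_ne$ and $\phi(X_n)=\phi(Y)$. Also $r_n=b_n+De$ is parallel to $e$.

After the constant and the other coordinates are projected out, the response $\langle e,X_n\rangle$ becomes $a_n\tilde T$. The regressor $\langle e,U_n\rangle$ becomes $a_n\tilde T+\tilde\phi$. For $a_n>0$, the latter has norm greater than $\|\tilde\phi\|$. So the regression is unique and its coefficient is the one in (6). By (3),

$$r_{n+1}-r_n=b_{n+1}-b_n=-a_{n+1}r_n.$$

The numerator in (6) is positive, and Cauchy–Schwarz gives $0<a_{n+1}<a_n/\rho$. Hence $a_n\le\rho^{-n}$, and the bound on $|r_n|$ holds with a factor 2 to spare.

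The first regression depends continuously on $G_0$ near the identity. For such $G_0$, the model $G_1$ still preserves the coordinates orthogonal to $e$, and $0<a_1<1/\rho$. The errors $r_0$ and $r_1$ change only slightly. The induction then applies from $n=1$. ∎

### A.2 Proof of Theorem 1

**(a)** Suppose that $\|A_n-I\|\le1/3$. Decompose

$$h(X_n)=\mathbb Eh(X_n)+PY+Q,$$

where $Q$ is centered and uncorrelated with $Y$. Let $S=\operatorname{Cov}Q$. For each unit $v$, the function $y\mapsto\langle v,h(G_n(y))\rangle$ is $\frac43\epsilon$-Lipschitz. Since $\frac43\epsilon\Lambda\le\frac2{15}$, Definition 2 gives

$$\|P\|\le\tfrac2{15},\qquad\|S\|\le\left(\tfrac2{15}\right)^2\lambda.$$

The matrix $B=A_n+P$ has least singular value at least $\frac8{15}$. So

$$C:=\operatorname{Cov}U_n=B\Sigma B^\top+S\succeq\left(\tfrac8{15}\right)^2\lambda I.$$

By (3),

$$A_{n+1}=A_n\Sigma B^\top C^{-1}=(I-PB^{-1})(I-SC^{-1}).$$

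Hence $\|A_{n+1}-I\|\le\frac14+\frac1{16}+\frac1{64}<\frac13$. Induction and Lemma 5 give (1).

**(b)** Choose a 1-Lipschitz $f$ with $\epsilon N(f)>4$. We will make $f$ constant along a suitable direction while losing little of $N(f)$.

Let $v_0$ be a unit eigenvector of $\Sigma$ for $\lambda$, with sign chosen so that $\langle v_0,\beta_f\rangle\ge0$. Let $e$ be the unit vector that bisects the angle between $v_0$ and $\beta_f$. If $\beta_f=0$, take $e=v_0$. Then $\kappa:=\langle e,v_0\rangle\ge1/\sqrt2$ and $\langle e,\beta_f\rangle=\kappa|\beta_f|$.

We have $\|\tilde T\|^2=\min\{v^\top\Sigma v:\langle v,e\rangle=1\}$. Every admissible $v$ has length at least 1, and $v_0/\kappa$ is admissible. Thus

$$\lambda\le\|\tilde T\|^2\le\lambda/\kappa^2.$$

The decomposition $\tilde f=\langle e,\beta_f\rangle\tilde T+f^\perp$ is orthogonal, so

$$\|\tilde f\|\ge\kappa N(f)\|\tilde T\|.$$

Let $\Pi y=y-\langle v_0,y\rangle e/\kappa$ be the projection onto $v_0^\perp$ along $e$. Its norm is at most $1/\kappa$. So $\phi=\epsilon\kappa\,f\circ\Pi$ is $\epsilon$-Lipschitz and constant along $e$. Also,

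$$\|f(\Pi Y)-f(Y)\|\le\sqrt\lambda/\kappa\le\|\tilde T\|/\kappa.$$

Taking residuals does not increase $L^2$ norms. Therefore

$$\frac{\|\tilde\phi\|}{\|\tilde T\|}\ge\epsilon\left(\kappa^2N(f)-1\right)>2-\epsilon>1.$$

Mollify $\phi$ at a scale small enough to keep this ratio above 1. This preserves the Lipschitz bound and the invariance along $e$. Subtract the mean, and change the sign if necessary. Lemma 6 now proves (b). Taking $D>R/c$ gives the upper bound on $\epsilon_1$ when $\Lambda>4$. For $\Lambda\le4$ that bound is trivial. ∎

### A.3 Proof of Theorem 2

We may assume $\tau<1$. Put $\theta=2\sqrt{(\log M)/d}=\frac23\tau<\frac23$.

For a uniformly random unit vector $e$ and a fixed unit vector $v$, we have $\Pr(|\langle e,v\rangle|\ge\theta)\le2e^{-d\theta^2/2}=2M^{-2}$ (Ball, 1997, Lemma 2.2). By a union bound, some $e$ satisfies $|\langle e,y-y'\rangle|\le\theta|y-y'|$ for all support points $y,y'$. If $\pi$ is the orthogonal projection onto $e^\perp$, then

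$$|\langle e,y-y'\rangle|\le\frac{\theta}{\sqrt{1-\theta^2}}\,|\pi y-\pi y'|\le0.9\,\tau\,|\pi y-\pi y'|.$$

Let $\rho=\epsilon/\tau$. The assignment $\pi y\mapsto\rho\langle e,y\rangle$ is well defined and $0.9\epsilon$-Lipschitz on the projected support. It extends to $e^\perp$ with the same constant (McShane, 1934). Mollify the extension, and correct its $M$ prescribed values with multiples of fixed, disjointly supported bump functions. The corrections vanish with the mollification scale. Composing with $\pi$, we obtain a smooth $\epsilon$-Lipschitz $\phi$ that is constant along $e$ and has $\phi(Y)=\rho T$.

Lemma 6 applies with $\tilde\phi=\rho\tilde T$, and (6) becomes $a_{n+1}=a_n/(a_n+\rho)$. Thus $1/a_n=1+\rho+\dots+\rho^n$ and $1-a_{n+1}=\rho a_{n+1}/a_n$. Telescoping gives

$$|r_n|=\rho^na_nD=\frac{D}{1+\rho^{-1}+\dots+\rho^{-n}}\ \downarrow\ (1-\rho^{-1})D.$$

Finally, $U_n=G_n(Y)+(\rho T+D)e$ is an affine function of $Y$ with determinant $a_n+\rho\ne0$. So $X_n$ is an affine function of $U_n$, and the training error is zero. ∎

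### A.4 Proof of Theorem 3

Suppose that $\|A_n-I\|\le1/3$, and fix a unit vector $v$. Given $Y$, the variable $\langle v,h(X_n)\rangle$ has variance at most $\epsilon^2\sigma^2$, by the Gaussian Poincaré inequality. Its conditional mean is a $\frac43\epsilon$-Lipschitz function of $Y$. Hence

$$\operatorname{Var}\langle v,h(X_n)\rangle\le\epsilon^2\sigma^2+\left(\tfrac43\epsilon s\right)^2\le\left(\tfrac1{100}+\tfrac{16}{225}\right)\sigma^2<(0.3\,\sigma)^2.$$

Gaussian integration by parts gives

$$\mathbb E[\langle v,U_n\rangle\langle v,\xi\rangle]=\sigma\,\mathbb E[v^\top F'(X_n)v]\ge0.9\,\sigma.$$

By Cauchy–Schwarz, $\operatorname{Var}\langle v,U_n\rangle\ge(0.9\,\sigma)^2$. Since $X_n=U_n-h(X_n)$, equations (3) and (4) give $\|A_{n+1}-I\|\le1/3$. Induction and Lemma 5 complete the proof. ∎

### A.5 Proof of Theorem 4

#### A.5.1 Two batches

Suppose that $\|A_j-I\|\le1/3$ for $j\in\mathcal B_n$. There are at most two input means $b_j$. So some affine map $\ell$, whose linear part $L$ has rank at most one and norm at most $\epsilon$, agrees with $h$ at these means.

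Put $V=h(X)-\ell(X)$. Then $|V|\le2\epsilon|A_JY|$, so $\|V\|\le\frac83\epsilon R\le\sqrt\lambda/10$. Moreover,

$$U=(I+L)X+\ell(0)+V,\qquad\operatorname{Cov}X\succeq\tfrac49\lambda I.$$

As $\epsilon\le1/30$, the standard deviation of $U$ in every unit direction is at least $(\frac{29}{30}\cdot\frac23-\frac1{10})\sqrt\lambda\ge\sqrt\lambda/2$. By (4), the slope $L_V$ of $V$ on $U$ has norm at most $1/5$. Since $A_{n+1}=(I+L)^{-1}(I-L_V)$,

$$\|A_{n+1}-I\|\le\frac{\epsilon+1/5}{1-\epsilon}\le\frac7{29}<\frac13.$$

Induction and Lemma 5 prove (a). ∎

#### A.5.2 Three or more batches

**Step 1: a scalar orbit.** We find reals $t_j,g_j$ for $0\le j\le2K$, with $u_j:=t_j-g_j$, such that:

- (i) $g_j=0$ for $j\ge2$, $t_j=0$ for $j\ge K+2$, and $t_0,\dots,t_{K+2}$ are distinct.
- (ii) $|g_i-g_j|\le\frac\epsilon4|t_i-t_j|$ for all $i,j$.
- (iii) $t_1=g_0$. For $1\le n<2K$, the number $t_{n+1}$ is the intercept of the least-squares line of $g_j$ against $u_j$ over $j\in\mathcal B_n\setminus\{K\}$.

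By (i) and (ii), $u_0,\dots,u_{K+2}$ are distinct. Since $K\ge3$, each index set in (iii) then contains two different values $u_j$.

Over an index set $\mathcal I$, the intercept is a weighted sum of the $g_i$. The weight of $g_i$ is

$$\frac{\sum_{j\in\mathcal I}u_j(u_j-u_i)}{\sum_{j<k\text{ in }\mathcal I}(u_j-u_k)^2}.$$

Take $t_0=1+\delta$ and $g_0=t_1=\delta$, and provisionally set all other $g_j$ to zero. By induction, as $\delta\downarrow0$,

$$t_{n+1}=\delta\,\frac{\sum_{j=1}^nt_j(t_j-1)}{n+O(\delta)}=-\frac{\delta^2}n+O(\delta^3),\qquad1\le n<K.$$

Fix $\delta\le\epsilon/8$ so small that $t_2<\dots<t_K<0<t_1<t_0$. For $n=K$, the index set is $\{1,\dots,K-1\}$. There the weight of $g_1$ has numerator $\sum_{j=2}^{K-1}t_j(t_j-t_1)>0$.

Now give $g_1$ a sufficiently small nonzero value and recompute the orbit. By continuity, the ordering persists, (ii) holds, and $0<|t_{K+1}|<\min_{j\le K}|t_j|$. For $n\ge K+1$, all $g_j$ in the buffer vanish, so $t_{n+1}=0$. This proves (i)–(iii).

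**Step 2: the map.** Choose orthonormal coordinates $(t,z,w)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ and write $Y=(T,Z,W)$. A generic choice of the first axis makes $t$ take at least $d+2$ values on the support of $\mu$. Diagonalizing the covariance of the remaining coordinates makes $Z$ uncorrelated with $W$.

Disjointly supported bump functions around $d+2$ of these values are linearly independent in $L^2(\mu)$. The affine functions of $Y$ form a space of dimension $d+1$. So there is a smooth, compactly supported $\omega_0$ such that $\omega_0(T)$ is orthogonal to all affine functions of $Y$ and $\eta:=\|\omega_0(T)\|>0$. Scale $\omega_0$ down and add a wide plateau. This gives a smooth, compactly supported $\omega$ with

$$|\omega'|\le\epsilon/3,\qquad\omega(T)=2H+\omega_0(T).$$

Choose smooth $\gamma,\psi:\mathbb R\to\mathbb R$ with slopes at most $\epsilon/3$, each constant near every $t_j$, such that

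$$\gamma(t_j)=g_j,\qquad\psi(t_K)>0,\qquad\psi(t_j)=0\quad(j\ne K).$$

Properties (i) and (ii) make this possible. For large $D$, define

$$F(t,z,w)=\big(t-D\gamma(t/D),\ \ z+D\psi(t/D)+\omega(t),\ \ w\big).$$

This map lies in $\mathcal N_\epsilon$. We start from $G_0(y)=y+(Dt_0,0,0)$. The outputs are the same as those of the run from the identity on the translated map $F(\cdot+(Dt_0,0,0))$, so it suffices to analyze this start.

Write $X_j=(T_j,Z_j,W_j)$. Each component is an affine function of $Y$. Below, $O(\cdot)$ refers to $D\to\infty$, uniformly on the support of $\mu$, with all other choices fixed.

**Step 3: the batches flatten.** We claim that, for $0\le j\le2K$:

- $W_j=W$ and $T_j=Dt_j+O(1)$, with $T_j=T$ if $j\ge K+2$.
- $Z_j=Z$ if $j\le K$, and $Z_j=O(1/D)$ if $j>K$.

For large $D$, a batch that satisfies the claim has outputs

$$U_j=\big(T_j-Dg_j,\ \ Z_j+D\psi(t_j)+\omega(T_j),\ \ W\big).\tag{7}$$

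Here $\omega(T_j)=0$ for $j\le K+1$, because $t_j\ne0$.

The claim holds for $j=0$. On that batch $F$ is a translation, so $G_1(y)=y+(Dg_0,0,0)$. This proves the claim for $j=1$.

Suppose that it holds up to $n$, where $1\le n<2K$. Use superscripts for coordinates. Rescaling regressors does not change a fit, so we may use

$$\begin{aligned}
(1,\,U^t/D,\,U^z,\,U^w)&=(1,\,u_J,\,Z,\,W)+O(1/D)&&\text{if }n<K,\\
(1,\,U^t/D,\,U^z/D,\,U^w)&=(1,\,u_J,\,\psi(t_J),\,W)+O(1/D)&&\text{if }n\ge K.
\end{aligned}$$

In the second case $K\in\mathcal B_n$, and $\psi(t_J)$ is a nonzero multiple of the indicator of $J=K$. In both cases, Step 1 and the independence of $J$ and $Y$ show that the limiting regressors are linearly independent. The regression is therefore unique for large $D$. For a response that is within $O(1/D)$ of a fixed bounded variable, the coefficients are within $O(1/D)$ of the limiting ones. We treat the three coordinates in turn.

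*The $w$ coordinate.* Since $X^w=U^w$, the fit is exact and $W_{n+1}=W$.

*The $t$ coordinate.* We have $X^t=U^t+Dg_J$, so it suffices to regress $g_J$. In the limiting regression, $Z$ and $W$ have zero coefficients wherever they appear, because they are centered and independent of $J$. The indicator of $J=K$, when present, removes that index from the fit of the line. The limiting intercept is thus $t_{n+1}$, by (iii).

At the point $Y$, the rescaled regressors are $(1,T/D,Z,W)$ or $(1,T/D,Z/D,W)$. The prediction of $g_J$ there is $t_{n+1}+O(1/D)$, so $T_{n+1}=Dt_{n+1}+O(1)$. If $n\ge K+1$, then $g_J=0$ and $T_{n+1}=T$ exactly.

*The $z$ coordinate.* If $n<K$, then $X^z=U^z$ and $Z_{n+1}=Z$. If $n\ge K$, then $X^z=Z\,\mathbf 1_{J\le K}+O(1/D)$. The variable $Z\,\mathbf 1_{J\le K}$ is orthogonal to $W$ and to every function of $J$. All limiting coefficients vanish, and so $Z_{n+1}=O(1/D)$.

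This proves the claim.

At $n=2K$, every stored batch has $Z_j=O(1/D)$. The buffer contains batch $K+2$, whose output is $(T,\,2H+\omega_0(T),\,W)+O(1/D)$. That batch alone bounds the second-moment matrix of $(1,U)$ below by a positive multiple of the identity, independent of $D$. So the regression is unique, and the coefficients for the response $X^z$ are $O(1/D)$. The other coordinates are fitted exactly. Hence

$$X_j=(T,\,O(1/D),\,W)\qquad\text{for }K+2\le j\le2K+1.\tag{8}$$

**Step 4: the batches stay flat.** Suppose that every stored batch has $T_j=T$ and $W_j=W$. Then

$$U=(T,\ Z_J+2H+\omega_0(T),\ W).$$

Let $\mathcal V$ be the span of $1$, $T$ and the components of $W$. Let $v$ be the $L^2$ projection of $\frac1K\sum_{j\in\mathcal B_n}Z_j$ onto $\mathcal V$, and put $\Delta=\|Z_J-v\|$.

After $\mathcal V$ is projected out, the response $X^z$ becomes $Z_J-v$. The regressor $U^z$ becomes the orthogonal sum $(Z_J-v)+\omega_0(T)$, which is nonzero. So the regression is unique, $T_{n+1}=T$, $W_{n+1}=W$, and

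$$Z_{n+1}=v+\frac{\Delta^2}{\Delta^2+\eta^2}\,(Z-2H-v).\tag{9}$$

This recursion does not involve $D$. It acts on the state $\mathbf z_n=(Z_{n-K+1},\dots,Z_n)$, which lies in a finite-dimensional space.

Its linear part $\mathsf L$ drops the oldest entry and appends $v$. On components orthogonal to $\mathcal V$, the map $\mathsf L$ is nilpotent. On $\mathcal V^K$, it acts through a stochastic matrix whose $K$-th power has positive entries. So $\mathsf L^n$ converges to a projection $\mathsf P$ onto $\{(v,\dots,v):v\in\mathcal V\}$, with $\mathsf{PL}=\mathsf{LP}=\mathsf P$. In a suitable norm, $\mathsf L$ contracts $\ker\mathsf P$ by a factor $\theta<1$.

Put $q_n=\|(I-\mathsf P)\mathbf z_n\|$. The quantity $\Delta$ is a seminorm of the state that vanishes on the range of $\mathsf P$, so it is at most a constant times $q_n$. As long as $\|\mathbf z_n\|\le1$, equation (9) therefore gives

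$$q_{n+1}\le\theta q_n+Cq_n^2,\qquad\|\mathsf P\mathbf z_{n+1}-\mathsf P\mathbf z_n\|\le Cq_n^2,$$

with $C$ independent of $D$ and $n$.

By (8), $\mathbf z_{2K+1}=O(1/D)$. For large $D$, induction shows that $q_{n+1}\le\frac{1+\theta}2q_n$ and that the total movement of $\mathsf P\mathbf z_n$ is $O(1/D^2)$. Hence $Z_n=O(1/D)$ uniformly in $n\ge K+2$.

**Step 5: conclusion.** For $n\le K+1$, equation (7) shows that the first coordinate of $r_n$ is $Du_n+O(1)$, with $u_n\ne0$. For $n\ge K+2$, the second coordinate is $2H+O(1/D)$. So $|r_n|\ge\frac32H$ for all $n$ once $D$ is large.

Fix such a $D$ and perturb $G_0$. The first $2K+1$ regressions are nonsingular, so they depend continuously on $G_0$. Under a small perturbation, batches $2,\dots,2K+1$ remain in the interior of the region where $\gamma(t/D)=0$. Hence $T_j=T$ and $W_j=W$ still hold exactly for $K+2\le j\le2K+1$, and the corresponding $Z_j$ remain small. Step 4 applies again, and $|r_n|\ge H$ for all $n$. Taking $H>R$ gives $\epsilon_K(\mu)=0$. ∎

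### A.6 Tightness of the Bound on the Steering Set Size

**Proposition 7.** *If $k$ divides $d$, there is a uniform distribution $\mu$ on at most $(2d)^k$ points with $\epsilon_1(\mu)\ge\frac1{35}\sqrt{k/d}$.*

By Theorem 2, no set of that size has tolerance above $3\sqrt{k\log(2d)/d}$.

*Proof.* Let $m=d/k$. Let $S=tv\in\mathbb R^m$, where $t$ is uniform on $[0,1]$ and $v$ is an independent, uniformly chosen signed coordinate vector. For smooth $f$, Cauchy–Schwarz gives

$$\operatorname{Var}f(S)\le\mathbb E\,(f(tv)-f(0))^2\le\mathbb E_v\int_0^1|\nabla f(uv)|^2\,du=\mathbb E|\nabla f(S)|^2.$$

Let $Y'\in\mathbb R^d$ consist of $k$ independent copies of $S$. Tensorization of variance and smooth approximation give $\operatorname{Var}f(Y')\le1$ for every 1-Lipschitz $f$.

Obtain $Y$ from $Y'$ by rounding each $t$ up to a multiple of $1/q$, where $q=\lceil\sqrt k\rceil\le k$. Then $Y$ is uniform on $(2mq)^k\le(2d)^k$ points. Since $|Y-Y'|\le1$, we have $s\le2$.

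The covariance of $Y$ is a multiple of the identity, with $\lambda\ge1/(3m)$. Hence $\Lambda\le2\sqrt{3m}$. Theorem 1 gives

$$\epsilon_1(\mu)\ge\frac1{20\sqrt{3m}}\ge\frac1{35}\sqrt{\frac kd}.\qquad∎$$
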